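# An exponential neighborhood with almost optimal local optima for the Travelling Salesman Problem in the Euclidean plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local optima of *static* neighborhoods for the symmetric Travelling Salesman Problem, that is, of neighborhoods that depend on the current tour but not on the distances. For every fixed $w$ we define such a neighborhood, $w$-TWISTED, which has size $2^{\Theta(n)}$ and can be searched in $n^{O(w)}$ time. Our main result is that for cities in the Euclidean plane and a suitable $w=O(1/\varepsilon)$, *every* local optimum is within a factor $1+\varepsilon$ of the shortest tour. With a suitable choice of moves, local search reaches this quality in polynomially many steps. For arbitrary metric distances, the local optima of 3-TWISTED are within a factor $O(\log^3 n)$.

We also prove lower bounds, on instances in which cities may coincide. Every static neighborhood that guarantees a fixed factor below 2 in the plane has size $2^{\Omega(n)}$. A static neighborhood of polynomial size guarantees no constant factor in the plane, and no factor better than $n^{\Omega(1)}$ for metric distances.

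**Key words.** exponential neighborhood – local search – local optimum – Travelling Salesman Problem – approximation scheme – planar graph

## 1. Introduction

An instance of the *Travelling Salesman Problem* (TSP) consists of a set $V=\{1,\ldots,n\}$ of $n\ge3$ cities with symmetric distances $c(u,v)\ge0$. A *tour* $T$ is a Hamiltonian cycle on $V$. We write $c(T)$ for its length and $\mathrm{OPT}$ for the length of a shortest tour. The instance is *metric* if the triangle inequality holds. It is *Euclidean* if the cities are points in the plane with their usual distances. Distinct cities may be at distance zero.

**Neighborhoods.** We use the model of Deĭneko and Woeginger [9]. A *neighborhood* $\mathcal N$ specifies a set $\mathcal N_n$ of permutations for each $n$. The neighbors of the tour $\langle\pi(1),\ldots,\pi(n)\rangle$ are the tours $\pi\circ\phi$ with $\phi\in\mathcal N_n$. Thus the permitted moves are fixed before any distance is known. A tour is a *local optimum* if none of its neighbors is shorter, and its *ratio* is $c(T)/\mathrm{OPT}$.

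Deĭneko and Woeginger investigated neighborhoods that have exponential size and in which a best neighbor can nevertheless be found in polynomial time. In their closing discussion they point out that size alone does not make a neighborhood good, and they leave the question of quality aside. We take up that question. Can an exponential neighborhood, searched in polynomial time, guarantee better local optima than every small neighborhood?

**Results.** The answer is yes. We extend the neighborhood TWISTED of [9] to a family $w$-TWISTED whose members can all be searched in polynomial time. The worst ratios of local optima compare as follows, where $k$ and $w$ are fixed.

| Neighborhood | Euclidean plane | Metric instances |
|---|---|---|
| $k$-OPT (known [4, 18]) | $\Theta(\log n/\log\log n)$ | $n^{\Theta(1/k)}$ |
| any of polynomial size | unbounded | $n^{\Omega(1)}$ |
| any of size $2^{o(n)}$ | at least $2-o(1)$ | at least $2-o(1)$ |
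| $w$-TWISTED, $w$ large enough | $1+O(1/w)$ | $O(\log^3n)$ |

In particular, for every $\rho$ with $1<\rho<2$, the smallest neighborhood that guarantees ratio $\rho$ in the plane has size $2^{\Theta(n)}$. This size is compatible with a polynomial time search.

Two caveats are in order. The exponents in our running times are large, and we make no practical claims. Also, additions and comparisons of distances are counted as single steps.

**Organization of the paper.** Section 2 reviews earlier work, and Sect. 3 fixes notation. The positive results are stated in Sect. 4 and proved in Appendix A. The lower bounds are stated in Sect. 5 and proved in Appendix B. Section 6 lists open problems.

## 2. Some known results on the quality of local optima

Papadimitriou and Steiglitz [17] proved that, unless $P=NP$, a neighborhood that can be searched in polynomial time must have local optima that are not optimal. Quantitative results mainly concern the neighborhood $k$-OPT, which exchanges at most $k$ edges. The following bounds improve on earlier work of Chandra, Karloff and Tovey [5].

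**Proposition 1.** *Let $k\ge3$ be fixed. The worst ratio of a local optimum of $k$-OPT on $n$ cities is*

*(i) $\Theta(\log n/\log\log n)$ for point sets in the Euclidean plane (Brodowsky, Hougardy and Zhong [4]);*

*(ii) $\Omega(n^{2/(3k-3)})$ and $O(n^{1/k})$ for metric instances (Zhong [18]).* □

The Euclidean TSP has polynomial time approximation schemes, due to Arora [2] and Mitchell [16]. These dissect the plane geometrically and are not local search procedures. Cohen-Addad and Mathieu [6] showed that exchanging a bounded number of edges gives an approximation scheme for *uniformly random* points, and gave an example of ratio close to 2 for the worst case. Work on exponential neighborhoods has concentrated on their size and search time [1, 9, 11]. To our knowledge, no static neighborhood with a polynomial time search was known to have bounded ratio in the plane, or ratio $n^{o(1)}$ on metric instances.

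The closest predecessor of our approach is the exact subexponential algorithm of Klein and Marx [13] for visiting $k$ terminals in a planar graph. They prove that the union of a suitable 4-OPT local optimum with a suitable optimal tour has treewidth $O(\sqrt k)$. They then run a dynamic program over unions of $O(\sqrt k)$ segments of the local optimum. Our search algorithm is essentially theirs, with a constant number of segments. The new point is that constantly many segments suffice to improve every tour that is not almost optimal. Small width has also been used for merging given tours [7] and for searching $k$-OPT [8].

Our analysis decomposes a planar dual, as does Klein's approximation scheme for planar graphs [12]. It uses the following result.

**Proposition 2.** *(Klein, Plotkin and Rao [14]) There is a constant $\kappa$ with the following property. Let $\Gamma$ be a planar multigraph with non-negative edge weights, and let $D\ge1$ be an integer. Then the vertices of $\Gamma$ can be partitioned into classes such that any two vertices of a class are joined in $\Gamma$ by a path with at most $D$ edges, and the edges between different classes carry at most a fraction $\kappa/D$ of the total weight.* □

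The paths in Proposition 2 may leave the class.

## 3. Basic definitions

For a multigraph $K$ and a vertex set $X$, let $d_K(X)$ be the number of edges with exactly one end in $X$. For a tour $T$ and $\emptyset\ne X\subsetneq V$, the subgraph of $T$ induced by $X$ consists of $d_T(X)/2$ paths.

A *hierarchy* on a finite set is given by a rooted binary tree whose leaves are the elements of the set. Its *members* are the sets of leaves below the nodes of the tree.

We identify a closed walk with the multigraph of its edges, which is connected and has even degrees. Suppose that a closed walk $K$ in a metric space passes through all cities, and possibly through further points. Marking one visit to each city defines a tour $T'$, called a *shortcut* of $K$. The edges of $T'$ correspond to edge-disjoint parts of the walk. Hence

$$c(T')\le c(K)\qquad\text{and}\qquad d_{T'}(U\cap V)\le d_K(U)\quad\text{for every set }U\text{ of points.}\tag{1}$$

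## 4. Exponential neighborhoods: good local optima

### 4.1. A neighborhood that is based on hierarchies

Let $w\ge1$ be an integer. A tour $T'$ belongs to $w$-TWISTED$(T)$ if there exists a hierarchy on $V$ all of whose members $X$ satisfy

$$d_T(X)\le2w\qquad\text{and}\qquad d_{T'}(X)\le2w.\tag{2}$$

That is, every member consists of at most $w$ segments of the old tour and of at most $w$ segments of the new tour. The hierarchy may depend on $T'$. The definition refers neither to the distances nor to the names of the cities, so it gives a neighborhood in the sense of Sect. 1. The pyramidal tours and the twisted sequences of [9] satisfy (2) with $w=1$.

**Theorem 1.** *For every fixed $w\ge1$, the neighborhood $w$-TWISTED*

*(i) contains $(2w+1)$-OPT,*

*(ii) has size $2^{\Theta(n)}$,*

*(iii) can be searched for a shortest tour in $n^{O(w)}$ time, for arbitrary symmetric distances.* □

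### 4.2. Cities in the Euclidean plane

For $0<\varepsilon\le1$, put $w(\varepsilon)=4\lceil24\kappa/\varepsilon\rceil+6$. The following is our main result.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $w\ge w(\varepsilon)$. In every Euclidean instance, every local optimum $T$ of $w$-TWISTED satisfies $c(T)\le(1+\varepsilon)\mathrm{OPT}$.* □

The proof draws $T$ and an optimal tour on top of each other and groups the faces of the drawing by Proposition 2. Each group defines one move: follow the optimal tour inside the group, keep $T$ outside, and repair along the boundary. Such a move may change an unbounded number of edges. However, all faces of the group are close to each other in the dual graph, and this yields (2).

We do not bound the number of steps needed to reach an exact local optimum. The guaranteed quality, however, is reached quickly.

**Theorem 3.** *Let $0<\varepsilon\le1$ and $w=w(\varepsilon)$. From every tour of a Euclidean instance, some sequence of $O(\varepsilon^{-1}n^5\log n)$ improving $w$-TWISTED moves leads to a tour of length at most $(1+\varepsilon)\mathrm{OPT}$. Given the points, such a sequence can be computed in $n^{O(1/\varepsilon)}$ time.* □

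### 4.3. Arbitrary metric distances

Without planarity, a different argument replaces the polynomial ratios in Proposition 1(ii) by a polylogarithmic one.

**Theorem 4.** *In every metric instance, every local optimum of 3-TWISTED has ratio $O(\log^3n)$. Local search that always moves to a best neighbor reaches this ratio within $n^2$ steps.* □

## 5. Small neighborhoods: bad local optima

The next two theorems apply to all static neighborhoods. They use no assumption on the search time and no complexity hypothesis. Their instances place several cities at the same point.

**Theorem 5.** *For every $\rho<2$ there is an $\alpha>0$ such that the following holds for all large $n$. If $|\mathcal N_n|\le2^{\alpha n}$, then some Euclidean instance with $n$ cities has a local optimum of $\mathcal N$ with ratio greater than $\rho$.* □

**Theorem 6.** *Let $q$ be a positive integer, and let $|\mathcal N_n|\le n^q$ for all large $n$. Then the worst ratio of a local optimum of $\mathcal N$*

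*(i) tends to infinity with $n$ on Euclidean instances,*

*(ii) is $\Omega(n^\alpha)$ on metric instances, for some $\alpha>0$ that depends only on $q$.* □

Both proofs start from a tour that can only be improved by changing many edges. Each city is then replaced by a random number of copies. A static neighborhood does not know where one group of copies ends and the next one begins, so it has to guess many of these positions at once.

## 6. Discussion

For the Euclidean TSP, exponential size is necessary for a static neighborhood to have only almost optimal local optima, and a neighborhood of this size achieves it with a polynomial time search. The proof of Theorem 2 depends on planarity throughout. This suggests the first question.

**Open Problem 1.** *Is there a static neighborhood with a polynomial time search whose local optima have bounded ratio (a) in three-dimensional Euclidean space, or (b) on all metric instances?*

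The second question concerns the search time.

**Open Problem 2.** *Can ratio $1+\varepsilon$ in the plane be guaranteed by a static neighborhood that is searched in time $f(\varepsilon)\,n^{O(1)}$?*

## A. Appendix: Proofs of the positive results

**Proof of Theorem 1.** (i) Suppose that $T'$ differs from $T$ in $k$ edges, where $0<k\le2w+1$. Then $T\cap T'$ consists of $k$ paths, some of which may be single cities. Build a hierarchy by first growing each path city by city, and then uniting the paths in any order. A union of $j<k$ of the paths forms at most $\min\{j,k-j\}\le w$ segments of either tour. For $T'=T$, grow a single path along $T$.

(ii) The $2^{n-3}$ pyramidal tours give the lower bound. For the upper bound, take a neighbor $T'$ and its hierarchy. For every member other than $V$, number and orient the at most $2w$ paths that $T$ and $T'$ induce on it. At each interior node, record how its paths (at the root, the two tours) are concatenated from the paths of its two sons. The number of possible records at a node depends only on $w$, and there are fewer than $4^n$ ordered binary trees with $n$ leaves. The tree and the records determine both tours as cycles on the leaves. Since $T$ is given, there are at most $2n$ ways to name the leaves.

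(iii) A *system* consists of a set $X\subsetneq V$ with $d_T(X)\le2w$ and of at most $w$ vertex-disjoint paths that cover exactly $X$. Its *type* is $X$ together with the pairs of end cities of the paths. There are $n^{O(w)}$ types.

Call a system *constructible* if it is a single city, or if it arises from constructible systems on disjoint sets $X_1,X_2$ by adding zero or more edges between $X_1$ and $X_2$. By (2), a tour is a neighbor of $T$ if and only if it arises in this way from constructible systems on two complementary sets.

The edge sets that may be added, and the types that result, depend only on the two types. For each pair of types there are $n^{O(w)}$ such edge sets. Hence a shortest constructible system of every type can be computed in order of increasing $|X|$, and from these a shortest neighbor, in $n^{O(w)}$ time. □

We turn to Euclidean instances. The *polygon* of a tour is the closed curve formed by its straight edges. A *half-plane set* is the set of cities on one side of a line that contains no city. An *untangling move* is a 4-OPT move that shortens $T$ and does not increase $d_T(X)$ for any half-plane set $X$.

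The next lemma extends the familiar removal of crossings to degenerate point sets. The potential function in part (ii) goes back to van Leeuwen and Schoone [15].

**Lemma 1.** *(i) If $T$ admits no untangling move, then either its polygon is a simple closed curve, or all cities are collinear and $T$ is optimal.*

*(ii) Every sequence of untangling moves has length $O(n^3)$.*

*Proof.* (i) We may assume that $L=c(T)>0$. Parametrize the polygon by arc length as $p:\mathbb R/L\mathbb Z\to\mathbb R^2$, so that every city receives a parameter. Suppose that $p(s)=p(t)=x$ with $0<t-s<L$. Let $a,b$ be the unit vectors that point from $x$ along the curve just before and just after $s$. Define $a',b'$ likewise for $t$.

The curve $p$ passes through $x$ with the pairs of directions $\{a,b\}$ and $\{a',b'\}$. Reversing the part between $s$ and $t$ gives a second closed curve of length $L$, which passes through $x$ with $\{a,a'\}$ and $\{b,b'\}$.

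Suppose that one of these four passages is not straight. Assign all cities with parameter $s$ or $t$ to the other passage of the same curve, and let $T'$ visit the cities in the order of that curve. The corner can now be cut, so $c(T')<L$. The tour $T'$ consists of at most four segments of $T$, namely the cities with parameter $s$, with parameter $t$, and in the two open intervals between them. For a half-plane set $X$, both curves meet the defining line $d_T(X)$ times, so $d_{T'}(X)\le d_T(X)$. This is an untangling move, a contradiction.

Hence all four passages are straight, which gives $b=a'=-a$ and $b'=a$. So $p$ is straight at $s$, and $p(s+u)=p(t-u)$ for all small $|u|$. The same argument applies at every double point. Therefore the set of $u$ with $p(s+u)=p(t-u)$ is non-empty, open and closed in the interval $\big((t-s-L)/2,\,(t-s)/2\big)$, and $p$ is straight at all these parameters $s+u$. It follows that $p$ runs once back and forth along a segment whose ends are cities. Such a tour is optimal.

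(ii) By the Cauchy–Crofton formula, the length of a segment is proportional to the measure of the lines that meet it. So $c(T)$ is a linear combination of the numbers $d_T(X)$ over the half-plane sets $X$, with coefficients that do not depend on $T$. An untangling move therefore strictly decreases the integer $\sum_Xd_T(X)$. There are $O(n^2)$ half-plane sets, and each contributes at most $n$. □

**Lemma 2.** *Let $0<\varepsilon\le1$. If the polygon of $T$ is a simple closed curve and $c(T)>(1+\varepsilon)\mathrm{OPT}$, then $w(\varepsilon)$-TWISTED$(T)$ contains a tour of length at most $\big(1-\varepsilon/(12n^2)\big)c(T)$.*

*Proof.* Put $D=\lceil24\kappa/\varepsilon\rceil$ and $w=4D+6$. Cities at the same point are consecutive in $T$, and we treat them as one city. Expanding them again at the end preserves (2) and all lengths. So we assume that the cities are distinct points.

The cities are not collinear, so by Lemma 1(i) the polygon of an optimal tour is also a simple closed curve. Let $G$ be the plane graph formed by the two polygons, with the cities and the crossing points as vertices and with Euclidean edge lengths. The tour $T$ becomes a cycle $Z$ of $G$, and the optimal tour becomes a cycle $H$. The graph $G$ is connected, has maximum degree at most 4, and has total length at most $2c(T)$. It has at most $n^2+n$ vertices, and hence at most $2n^2$ faces.

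Apply Proposition 2 to the dual of $G$, with the edge lengths as weights. This partitions the faces of $G$, including the outer face, into classes $F_1,\ldots,F_r$ with $r\le2n^2$. Let $I_i$, $B_i$ and $O_i$ be the sets of edges that have a face of $F_i$ on both sides, on exactly one side, and on neither side. An edge between two classes lies in two of the sets $B_i$, so

$$\sum_{i=1}^r c(B_i)\ \le\ 2\cdot\frac{\kappa}{D}\cdot2c(T)\ \le\ \frac{\varepsilon}{6}\,c(T).\tag{3}$$

For every $i$ we construct a tour $T_i\in w$-TWISTED$(T)$ with

$$c(T)-c(T_i)\ \ge\ c(Z\setminus O_i)-c(H\cap I_i)-2c(B_i).\tag{4}$$

If $Z\subseteq O_i$, then $T_i=T$ will do. So assume that $Z\not\subseteq O_i$.

*Step 1: mixing two edge sets.* Let $P,Q$ be edge sets of $G$ with the same vertices of odd degree. We claim that there is an edge set $R$, again with these odd vertices, that agrees with $P$ on $O_i$ and with $Q$ on $I_i$.

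For a set $A$ of faces, let $\partial A$ be the set of edges with a face of $A$ on exactly one side. In a plane graph, the sets $\partial A$ are exactly the edge sets with all degrees even. So $P\,\triangle\,Q=\partial A$ for some $A$. The set $\partial(A\cap F_i)$ avoids $O_i$ and agrees with $\partial A$ on $I_i$. Hence $R=P\,\triangle\,\partial(A\cap F_i)$ proves the claim.

*Step 2: the new tour.* Let $R$ be obtained from $P=Z$ and $Q=H$. Let the multigraph $K_i$ consist of $R$ and of two copies of every edge in $B_i\setminus R$. All its degrees are even. It contains $Z\cap O_i$ and $H\cap I_i$ once, every edge of $B_i$ once or twice, and nothing else.

Given two cities $u,v$, apply Step 1 to a $u$–$v$ path $P\subseteq Z$ and a $u$–$v$ path $Q\subseteq H$. The resulting edge set lies in $(Z\cap O_i)\cup(H\cap I_i)\cup B_i$, and its only odd vertices are $u$ and $v$. So all cities lie in one component of $K_i$. Discard the other components, and let $T_i$ be a shortcut of $K_i$. Inequality (4) follows from (1).

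*Step 3: a dual graph of small radius.* Let $G_i$ be the component of the plane graph $Z\cup I_i\cup B_i$ that contains $Z$. It contains every edge of $K_i$. Call a face of $G_i$ *marked* if it contains a face from $F_i$. Deleting edges only merges faces, so any two marked faces are at distance at most $D$ in the dual of $G_i$.

The boundary of every face of $G_i$ contains a cycle. The edges of $G_i$ in $O_i$ form a proper subset of the cycle $Z$, and thus contain no cycle. Hence every face has an edge of $I_i\cup B_i$ on its boundary, and so it is marked or adjacent to a marked face. The dual of $G_i$ therefore has a rooted spanning tree $S^*$ of depth at most $D+1$.

*Step 4: the hierarchy.* By planar duality, the edges of $G_i$ whose duals are not in $S^*$ form a spanning tree $S$ of $G_i$, and the fundamental cuts of $S$ are the fundamental cycles of $S^*$. Root $S$ at a leaf, so that every vertex has at most three sons. Let $U_v$ consist of $v$ and its descendants. Then $d_{G_i}(U_v)\le2D+3$.

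Build each $U_v$ from $\{v\}$ by adding the sets $U_u$ of the sons $u$ one at a time. This gives a hierarchy on the vertices of $G_i$. Its members have the form $\{v\}$, $U_v$, $\{v\}\cup U_u$ or $U_v\setminus U_u$. So every member $U$ satisfies $d_{G_i}(U)\le4D+6=w$, and therefore $d_Z(U)\le w$ and $d_{K_i}(U)\le2w$. The non-empty sets $U\cap V$ form a hierarchy on the cities. Since $T$ is a shortcut of $Z$, (1) shows that this hierarchy satisfies (2) for $T$ and $T_i$.

*Step 5: summation.* Every edge lies outside $O_i$ for at least one $i$, and in $I_i$ for at most one $i$. Moreover, $c(T)-\mathrm{OPT}>\frac{\varepsilon}{1+\varepsilon}c(T)\ge\frac\varepsilon2c(T)$. Summing (4) and using (3), we get

$$\sum_{i=1}^r\big(c(T)-c(T_i)\big)\ \ge\ c(T)-\mathrm{OPT}-\frac\varepsilon3\,c(T)\ \ge\ \frac\varepsilon6\,c(T).$$

As $r\le2n^2$, one of the tours $T_i$ is as short as claimed. □

**Proof of Theorem 2.** By Theorem 1(i), a local optimum $T$ admits no untangling move. By Lemma 1(i), either $T$ is optimal or its polygon is a simple closed curve. In the second case Lemma 2 gives $c(T)\le(1+\varepsilon)\mathrm{OPT}$. □

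**Proof of Theorem 3.** Proceed in rounds. In each round, first perform untangling moves as long as one exists; they can be found by enumeration. Then move to a best neighbor if it is shorter. By Lemma 1(ii), a round has $O(n^3)$ moves.

By Lemmas 1(i) and 2, a round either ends with length at most $(1+\varepsilon)\mathrm{OPT}$, or multiplies the length by at most $1-\varepsilon/(12n^2)$. Every tour has length at most $n\cdot\mathrm{OPT}$. So $\lceil12\varepsilon^{-1}n^2\ln n\rceil$ rounds suffice. The time bound follows from Theorem 1(iii). □

**Proof of Theorem 4.** We may assume that $\mathrm{OPT}>0$. Suppose that no neighbor of $T=\langle1,\ldots,n\rangle$ is shorter than $T$ by more than $\mathrm{OPT}/n$. We show that $c(T)=O(\log^3n)\,\mathrm{OPT}$. This implies both statements, since every tour has length at most $n\cdot\mathrm{OPT}$. The division into length classes and clusters below is as in [18].

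No distance exceeds $\mathrm{OPT}$. So the edge $\{n,1\}$ and the edges of length at most $\mathrm{OPT}/n$ contribute at most $2\,\mathrm{OPT}$. The other edges $\{i,i+1\}$ fall into $O(\log n)$ classes

$$E=\{\,i<n\mid\lambda<c(i,i+1)\le2\lambda\,\},\qquad\mathrm{OPT}/n\le\lambda\le\mathrm{OPT}.$$

Fix one class. By cutting an optimal tour into pieces, partition the cities into $q\le7\,\mathrm{OPT}/\lambda$ non-empty *clusters* of diameter at most $\lambda/6$. It suffices to prove that $|E|=O(q\log^2n)$. We view $i\in E$ as an arc whose tail is the cluster of $i$ and whose head is the cluster of $i+1$. These two clusters are different.

*Step 1: bridges.* For $i\in E$, let $i^+$ be the next index in $E$ with the same tail, and let $i^-$ be the previous index in $E$ with the same head. Put $g(i)=\min\{i^+-i,\ i-i^-\}$, where a missing term counts as $\infty$. Discard the at most $q$ indices with $g(i)=\infty$.

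The *bridge* $(s_i,t_i)$ of $i$ is $(i,i^+)$ if $g(i)=i^+-i$, and $(i^-+1,i+1)$ otherwise. Its two cities lie in one cluster, and

$$i-g(i)<s_i\le i<t_i\le i+g(i).\tag{5}$$

*Step 2: thinning out.* Keep only the indices with $b\le g(i)<2b$, where $b$ is the power of two that retains the most indices. Divide $1,\ldots,n$ into blocks of $b$ consecutive numbers. Two retained arcs in one block have different tails and different heads, since $g\ge b$. So the arcs of a block form disjoint paths and cycles, and at least a third of them form a matching. Keep only these matchings, and only in the best residue class of blocks modulo 5.

The remaining arcs form a multigraph $\Gamma$ on the clusters, which we now regard as undirected. Its number of edges is

$$m\ \ge\ \frac{|E|-q}{15(1+\log_2n)}.\tag{6}$$

If two edges $i<j$ of $\Gamma$ share a cluster, then they lie in different blocks. Hence $j-i>4b$, and (5) gives $t_i<s_j$. We may assume that $m>0$.

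*Step 3: an increasing trail.* We use ball growing [3]. Pick a vertex of $\Gamma$, and let $N_j$ be the ball of radius $j$ around it. Take the first $j$ with $|N_{j+1}|\le2|N_j|$; then $j+1\le r:=1+\log_2n$. Record the subgraph induced by $N_{j+1}$, delete $N_j$, and repeat until no vertex is left. Every edge is recorded, and the recorded subgraphs have at most $2q$ vertices in total. So one of them has average degree at least $m/q$.

This subgraph contains a trail with edges $i_1<\cdots<i_k$, in this order, where $k\ge m/q$ (Graham and Kleitman [10]). Indeed, put a token on every vertex, and go through the edges in increasing order, each time swapping the tokens at the two ends. The average number of moves of a token equals the average degree.

Let $x_j,y_j$ be the two cities $i_j,i_j+1$, named in the direction of the trail. Then $y_j$ and $x_{j+1}$ lie in the same cluster. The first and the last cluster of the trail are joined by at most $2r$ edges of $\Gamma$. Hence $c(y_k,x_1)\le4r\lambda+(2r+1)\lambda/6\le5r\lambda$.

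*Step 4: the move.* Form a multigraph $K$ from $T$ as follows. Delete the $k$ edges $\{x_j,y_j\}$ and add two copies of each of their bridges. Add the *links* $\{y_j,x_{j+1}\}$ for $j<k$, and add $\{y_k,x_1\}$. All degrees are even. By Step 2, the intervals spanned by the $k$ bridges are disjoint. So the ends of each deleted edge are still connected through its bridge, and $K$ is connected.

Consider a prefix $X=\{1,\ldots,p\}$ with $p<n$. It is left by the copies of at most one bridge. The $j$th link leaves $X$ only if $i_j\le p\le i_{j+1}$. So at most two links leave $X$, and if two do, then the edge $\{p,p+1\}$ was deleted. Counting also $\{n,1\}$ and $\{y_k,x_1\}$, we get $d_K(X)\le6$.

The prefixes and the singletons form a hierarchy, so by (1) a shortcut of $K$ lies in 3-TWISTED$(T)$. Our assumption on $T$ yields

$$-\lambda\ \le\ c(K)-c(T)\ \le\ -k\lambda+3k\lambda/6+5r\lambda.$$

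Thus $m/q\le k\le10r+2$, and (6) gives $|E|=O(q\log^2n)$. □

## B. Appendix: Proofs of the lower bounds

Let $T$ be a tour through $m$ distinct points of a metric space, and let $1\le k\le m$. Call $T$ *$k$-rigid* if every shorter closed walk on these points that visits all of them omits more than $2k$ edges of $T$.

**Lemma 3.** *Let $\langle p_1,\ldots,p_m\rangle$ be a $k$-rigid tour of length $L$ through points at mutual distance at least 1. Let $n\ge m$ and*

$$|\mathcal N_n|<\Big(\frac{k^2n}{30\,m^2L}\Big)^k.\tag{7}$$

*Then the $n$ cities can be placed on these points, with every point used, so that $\langle1,\ldots,n\rangle$ is a local optimum of $\mathcal N$ of length $L$.*

By the triangle inequality, such a placement does not change the optimal tour length.

*Proof.* Put $\Lambda=\lfloor n/m\rfloor$ and $W_j=\{(j-1)\Lambda+1,\ldots,j\Lambda\}$ for $1\le j<m$. Choose $b_j\in W_j$ independently and uniformly at random, and put $b_0=0$ and $b_m=n$. Place the cities $x$ with $b_{j-1}<x\le b_j$ at $p_j$. The tour $\langle1,\ldots,n\rangle$ has length $L$. The cities of $W_j$ up to $b_j$ lie at $p_j$, and the other cities of $W_j$ lie at $p_{j+1}$.

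Fix a tour $T'$, and put $t=4L/k$. Call an index $j<m$ *broken* in a placement if

- no edge of $T'$ joins a city at $p_j$ to a city at $p_{j+1}$, and
- at most $t$ edges of $T'$ of positive length have an end at $p_j$ or $p_{j+1}$.

Suppose that $c(T')<L$. By rigidity, at least $2k$ indices $j<m$ satisfy the first condition. There are fewer than $L$ edges of positive length, and each is counted for at most four indices. So fewer than $k$ indices violate the second condition, and at least $k$ indices are broken.

Let $Z_j$ be the set of all $z\in W_j$ such that $j$ is broken in *some* placement with $b_j=z$. This set is not random. We claim that $|Z_j|\le t+1$.

Let $z_1<\cdots<z_s$ be its elements. By the first condition, no edge of $T'$ joins two cities $x,y\in W_j$ with $x\le z_i<y$. Each interval $(z_i,z_{i+1}]$ is left by at least two edges of $T'$, and these edges must therefore leave $W_j$. This gives $2(s-1)$ distinct edges. Those that lead to the left of $W_j$ have positive length and an end at $p_{j+1}$ whenever $b_j=z_1$. Those that lead to the right have positive length and an end at $p_j$ whenever $b_j=z_s$. By the second condition there are at most $t$ of each kind. So $2(s-1)\le2t$, as claimed.

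The events $b_j\in Z_j$ are independent. We have $t+1\le5L/k$, because $L\ge m\ge k$, and we have $\Lambda\ge n/(2m)$. Therefore

$$\Pr[c(T')<L]\ \le\ \binom mk\Big(\frac{10\,mL}{kn}\Big)^k\ \le\ \Big(\frac{30\,m^2L}{k^2n}\Big)^k.$$

By (7) and the union bound, in some placement no tour from $\mathcal N_n$ is shorter than $L$. □

For Theorem 5 we use the following point set. Fix $0<h\le1/2$, and let $M$ be a large even integer. Take $M$ equally spaced rays from the origin; they divide the plane into $M$ *sectors*. On each ray take the two points at distances $M/(2\pi)$ and $M/(2\pi)+h$ from the origin.

These $2M$ points form two regular polygons. Let $T_0$ be the set of their $2M$ *sides*. An inner side has length $(M/\pi)\sin(\pi/M)=1-O(M^{-2})$, which is at most 1. An outer side is longer by the factor $1+2\pi h/M$. So any $f$ distinct sides have total length between $f-1$ and $f+4$.

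**Lemma 4.** *There are constants $\gamma>0$ and $f_0$, depending only on $h$, such that the following holds for large $M$. If a closed walk $K$ on the $2M$ points visits all of them, satisfies $c(K)\le c(T_0)$ and omits at most $\gamma M$ sides, then it omits at most $f_0$ sides.*

*Proof.* Put $\mu=h^2/65$, and choose $0<\gamma<1/4$ with $1-7\gamma^2>\sqrt{1-\mu}$. Write $K=T_0-F+A$, where $F$ is the set of the $f\le\gamma M$ omitted sides and $A$ is a multiset of edges. Then $c(A)\le c(F)\le f+4$.

An edge whose ends are at angle $2\pi\theta/M\le\pi$ *passes* the $\theta$ sectors between them. It is a *cross edge* if it joins the two polygons. Its length is at least $\sqrt{\sigma^2+h^2}$ if it is a cross edge and at least $\sigma$ otherwise, where $\sigma=(M/\pi)\sin(\pi\theta/M)$.

Let $a$ be the sum of the values $\theta$ over $A$, and let $x$ be the number of cross edges in $A$. From $\sigma\ge2\theta/\pi$ we get $a\le\frac\pi2(f+4)\le2\gamma M$. So every edge of $A$ has $\theta\le2\gamma M$, and $\sin y\ge y-y^3/6$ gives $\sigma\ge(1-7\gamma^2)\theta$. By the triangle inequality in $\mathbb R^2$,

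$$(1-7\gamma^2)\sqrt{a^2+h^2x^2}\ \le\ c(A)\ \le\ f+4.\tag{8}$$

The *load* of a sector is the number of edges of $K$ that pass it. Let $X$ be the pair of points on a ray. The loads of the two adjacent sectors add up to $d_K(X)$ plus twice the number of edges that pass both sectors. As $d_K(X)$ is even, all loads have the same parity. Since $a+f\le3\gamma M<M$, some sector is passed by no edge of $A$ or $F$, and has load 2. So all loads are even. As $K$ is connected, at most one load is 0. The loads add up to $2M+a-f$. If $b$ sectors have a load other than 2, it follows that

$$a-f\ge-2\qquad\text{and}\qquad a-f\ge2b-4.\tag{9}$$

Call a ray *clean* if both adjacent sectors have load 2 and no cross edge ends on it. At most $2b+2x$ rays are not clean. The two points on a clean ray are not adjacent in $K$, so $d_K(X)\ge4$. Hence both have degree exactly 2, and no edge passes both adjacent sectors.

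It follows that the two edges passing a sector between two clean rays are sides. They are not two copies of one side, for these would form a component of $K$. So every omitted side lies next to a ray that is not clean, and $f\le4(2b+2x)$.

Together with (9), this gives $5f\le4a+8x+16$ and $f\le a+2$. Multiply the first inequality by $\mu$ and the second by $1-5\mu$, and add. Since $(1-\mu)^2+64\mu^2/h^2\le1-\mu$, the Cauchy–Schwarz inequality and (8) yield

$$f-4\ \le\ (1-\mu)a+8\mu x\ \le\ \sqrt{1-\mu}\,\sqrt{a^2+h^2x^2}\ \le\ \frac{\sqrt{1-\mu}}{1-7\gamma^2}\,(f+4).$$

The last fraction is a constant smaller than 1, so $f$ is bounded. □

**Proof of Theorem 5.** Choose $0<h\le1/2$ with $2/(1+h)>\rho$. Among the closed walks that visit all $2M$ points and omit at most $\gamma M$ sides, let $T$ be a shortest one, with as few edges as possible. One competitor arises from $T_0$ by replacing the two sides of a sector by two radial edges. So $c(T)\le c(T_0)$, and by Lemma 4, $T$ omits at most $f_0$ sides.

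If $T$ visited a point twice, then skipping one visit would give a walk that is not longer, has fewer edges, and omits at most $f_0+2\le\gamma M$ sides. So $T$ is a tour, and $2M-f_0-1\le c(T)\le3M$. On the other hand, the tour that alternates between radial edges and sides has length at most $(1+h)M+4$. For large $M$, the ratio of $T$ therefore exceeds $\rho$.

Every shorter closed walk through all points omits more than $\gamma M$ sides, and hence more than $\gamma M-f_0$ edges of $T$. So $T$ is $k$-rigid for $k=\lfloor\gamma M/3\rfloor$. After scaling by $1/h$, all distances are at least 1, and Lemma 3 applies with $m=2M$ and $L\le3M/h$.

The base of the power in (7) is at least $\beta n/M$, for some constant $0<\beta<1$ that depends only on $h$. Let $M$ be the largest even integer not exceeding $\beta n/2$. Then $m\le n$, and the right-hand side of (7) is at least $2^k=2^{\Omega(n)}$. □

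**Proof of Theorem 6.** Put $k=2q+1$. We first show that in a metric space, a local optimum $T$ of $10k$-OPT on $m\ge k$ distinct points is $k$-rigid.

Let $K$ be a shorter closed walk through all points that omits $f\le2k$ edges of $T$; clearly $f\ge1$. The other edges of $T$ form $f$ paths. Complete them to a spanning tree $S$ by $f-1$ further edges of $K$. The tree $S$ has at most $4f-2$ vertices of odd degree. The multigraph $K-S$ has the same odd vertices, so it contains edge-disjoint paths that pair them up. Add to $S$ one direct edge for each of these paths. The result is a closed walk that is not longer than $K$ and has fewer than $m+2f$ edges. Skipping fewer than $2f$ repeated visits turns it into a tour, and each skip destroys at most two edges of $T$. This tour is shorter than $T$ and differs from it in at most $5f\le10k$ edges, a contradiction.

(i) Let $\rho>1$ be arbitrary. By Proposition 1(i), some fixed set of $m\ge k$ points in the plane has a local optimum of $10k$-OPT with ratio greater than $\rho$. Scale it so that all distances are at least 1. Now $m$ and $L$ are constants, so the right-hand side of (7) is $\Omega(n^k)$. Hence Lemma 3 applies for all large $n$.

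(ii) Put $m=\lfloor n^{1/8}\rfloor$. By Proposition 1(ii), some metric instance with $m$ cities has a local optimum $T$ of $10k$-OPT with ratio $\Omega(m^{2/(30k-3)})$. Scale it so that $\mathrm{OPT}=m$, and then add 1 to the distance between any two different cities. This preserves the triangle inequality and the local optimality of $T$, and it decreases the ratio by a factor of at most 2. Now all distances are at least 1, and $L=c(T)=O(m^2)$. The right-hand side of (7) is $\Omega\big((n/m^4)^k\big)=\Omega(n^{q+1/2})$. So Lemma 3 applies for all large $n$, and gives a local optimum of $\mathcal N$ with ratio $\Omega(n^{1/(120k-12)})$. □

## References

1. Ahuja, R.K., Ergun, Ö., Orlin, J.B., Punnen, A.P. (2002): A survey of very large-scale neighborhood search techniques. Discrete Appl. Math. **123**, 75–102
2. Arora, S. (1998): Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM **45**, 753–782
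3. Awerbuch, B. (1985): Complexity of network synchronization. J. ACM **32**, 804–823
4. Brodowsky, U.A., Hougardy, S., Zhong, X. (2023): The approximation ratio of the $k$-Opt heuristic for the Euclidean traveling salesman problem. SIAM J. Comput. **52**, 841–864
5. Chandra, B., Karloff, H., Tovey, C. (1999): New results on the old $k$-opt algorithm for the traveling salesman problem. SIAM J. Comput. **28**, 1998–2029
6. Cohen-Addad, V., Mathieu, C. (2015): Effectiveness of local search for geometric optimization. In: Proceedings of the 31st Symposium on Computational Geometry. arXiv:1410.0553
7. Cook, W., Seymour, P. (2003): Tour merging via branch-decomposition. INFORMS J. Comput. **15**, 233–248
8. Cygan, M., Kowalik, Ł., Socała, A. (2017): Improving TSP tours using dynamic programming over tree decompositions. In: Proceedings of the 25th European Symposium on Algorithms, LIPIcs **87**, 30:1–30:14
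9. Deĭneko, V.G., Woeginger, G.J. (2000): A study of exponential neighborhoods for the Travelling Salesman Problem and for the Quadratic Assignment Problem. Math. Program. **87**, 519–542
10. Graham, R.L., Kleitman, D.J. (1973): Increasing paths in edge ordered graphs. Period. Math. Hungar. **3**, 141–148
11. Gutin, G., Yeo, A. (2003): Upper bounds on ATSP neighborhood size. Discrete Appl. Math. **129**, 533–538
12. Klein, P.N. (2008): A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. SIAM J. Comput. **37**, 1926–1952
13. Klein, P.N., Marx, D. (2014): A subexponential parameterized algorithm for Subset TSP on planar graphs. In: Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms, pp. 1812–1830
14. Klein, P.N., Plotkin, S.A., Rao, S. (1993): Excluded minors, network decomposition, and multicommodity flow. In: Proceedings of the 25th ACM Symposium on Theory of Computing, pp. 682–690
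15. van Leeuwen, J., Schoone, A.A. (1981): Untangling a traveling salesman tour in the plane. In: Proceedings of the 7th Conference on Graph-Theoretic Concepts in Computer Science, pp. 87–98
16. Mitchell, J.S.B. (1999): Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. SIAM J. Comput. **28**, 1298–1309
17. Papadimitriou, C.H., Steiglitz, K. (1977): On the complexity of local search for the traveling salesman problem. SIAM J. Comput. **6**, 76–83
18. Zhong, X. (2021): On the approximation ratio of the $k$-Opt and Lin-Kernighan algorithm. arXiv:1909.12755
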